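# Packing bar charts of arbitrary length: a nearly tight quasi-polynomial $O(\log^2 b)$-approximation for single-peak charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bar Charts Packing Problem (BCPP), charts with at most $b$ bars each must be placed in a unit-height strip of minimum length. Its approximability has been studied mainly for $b=2$. We let $b$ be part of the input and show that the achievable accuracy depends sharply on the number of peaks of a chart. For single-peak charts, we give a quasi-polynomial-time $O(\log^2 b)$-approximation algorithm. The exponent 2 is optimal: no quasi-polynomial algorithm has ratio $O(\log^{2-\varepsilon}b)$, unless NP has quasi-polynomial algorithms. For charts with two peaks, the ratio $O(b^{1-\varepsilon})$ is NP-hard to achieve. Both lower bounds hold when every chart has a bar higher than $1/2$. For single-peak charts with no bar higher than $1-\delta$, we also give a polynomial-time $O(\lceil\log(1/\delta)\rceil)$-approximation.

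## 1 Introduction

Bar charts packing comes from the planning of oil and gas fields [1]. A project has a prescribed output in each year of its life, and the total annual output is limited. The start dates must be chosen so that all projects finish as early as possible.

In geometric terms, a project is a bar chart (BC), that is, a row of bars of unit width and height at most 1. The BCs are placed in a unit-height strip. A bar may slide vertically, but the bars of one BC keep their order and stay in consecutive cells. The goal is to use as few cells as possible.

The known estimates concern charts with two bars. Erzin, Melidi, Nazarenko and Plotnikov construct a packing of length at most $2\cdot OPT+1$ [2]. They also obtain the ratio $3/2$ for *big* charts, which have a bar higher than $1/2$ [3]. The estimate for big charts was improved to $16/11$ [4] and then to $4/3\cdot OPT+2/3$ [5]. Exact methods are developed in [6]. A real project, however, lasts many years, and its output typically rises and then declines. Such *single-peak* charts are our main subject. Every two-bar chart is one of them.

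Several related problems are better understood. If all bars of a chart are equal, we get scheduling with one renewable resource, where constant ratios are known [7]. If charts may overlap only when their first bars are aligned, we get vector bin packing, whose best asymptotic ratio in fixed dimension $b$ is $\Theta(\log b)$ [8, 9]. Star-shaped polygons can be packed in a minimum-area convex container within a logarithmic factor [10], but polygons are rigid. None of these results covers long charts with varying heights and free shifts.

Let QP denote deterministic quasi-polynomial time. Our results are as follows, where $\varepsilon>0$ is arbitrary.

| Charts | Ratio achieved | Ratio excluded |
|---|---|---|
| one peak, heights at most $1-\delta$ | $O(\lceil\log(1/\delta)\rceil)$, polynomial time | |
| one peak | $O(\log^2 b)$, quasi-polynomial time | $O(\log^{2-\varepsilon}b)$ in quasi-polynomial time, unless NP $\subseteq$ QP |
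| two or more peaks | $O(b)$, polynomial time (elementary) | $O(b^{1-\varepsilon})$ in polynomial time, unless P = NP |

The middle row is the main result. Its upper bound reduces packing to a path problem, which we solve by the recursive greedy method of Chekuri and Pál [11]. Its lower bound borrows the recursive composition and the variance argument that Halperin and Krauthgamer developed for the Group Steiner Tree problem [12]. Two new steps are needed. First, we show that the left-to-right order of the charts, at each scale, encodes a binary choice. Second, such choices can only describe subcubes, so we construct hard families of subcubes in very small dimension.

Section 2 gives the definitions. Section 3 presents the polynomial algorithm $LS$, and Section 4 the $O(\log^2 b)$-approximation algorithm $RG$. Section 5 proves the lower bound for one peak, and Section 6 treats two peaks. Section 7 lists the remaining questions.

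## 2 Formulation of the problem

We are given a set $S$ of $n$ BCs. The longest has $b\ge2$ bars. The heights are rational numbers in $(0,1]$, listed bar by bar in binary, and $|I|$ is the input length. Logarithms are to base 2.

Number the bars of BC $i$ by consecutive integers so that a highest bar has number 0. Let $f_i(t)$ be the height of bar $t$, with $f_i(t)=0$ outside the chart. The *slack* of BC $i$ is $\delta_i=1-f_i(0)$.

**Definition 1.** BC $i$ is *big* if $f_i(0)>1/2$. It is *single-peak* if $f_i$ is non-decreasing for $t\le0$ and non-increasing for $t\ge0$. Bar 0 is then its *peak*. A BC has *at most two peaks* if it is a concatenation of at most two single-peak BCs.

**Definition 2.** A *packing* $p:S\to\mathbb Z$ gives the cell of bar 0 of each BC. It is *feasible* if $\sum_i f_i(t-p(i))\le1$ for every cell $t$. Its *length* is the number of non-empty cells.

The BCPP asks for a feasible packing of minimum length $OPT$. Empty cells can be deleted, so we assume that an optimal packing occupies $OPT$ consecutive cells. Clearly $OPT\ge b$.

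For single-peak charts, it is enough to control the load at the peaks, up to a constant factor.

**Definition 3.** The *load on BC $j$* is $\sum_{i\ne j}f_i(p(j)-p(i))$. A packing is *$\theta$-quiet* if the load on each $j$ is at most $\theta\delta_j$.

Every feasible packing is 1-quiet. Part (b) of the next lemma is the signal-strengthening argument of [13].

**Lemma 1.** *Let all BCs be single-peak.*

*(a) If $p$ is 1-quiet and its peaks lie within $k$ consecutive cells, then $2p$ is feasible and has length at most $2k+2b$.*

*(b) A $\theta$-quiet packing can be split in polynomial time into $\lceil2\theta\rceil^2$ 1-quiet packings.*

*Proof.* (a) Fix a cell $t$, and let $2p(j)$ be a peak nearest to it. If $p(i)<p(j)$, then $t\ge p(i)+p(j)$, so $f_i(t-2p(i))\le f_i(p(j)-p(i))$. The same inequality holds by symmetry if $p(i)>p(j)$, and trivially if $p(i)=p(j)$. Hence the total height in cell $t$ is at most $f_j(0)+\delta_j=1$. The length bound is immediate.

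(b) Scan the BCs in any order. Put each $j$ into the one of $\lceil2\theta\rceil$ groups whose current members load it least. This load is at most $\delta_j/2$. Now split each group in the same way, scanning in the reverse order. In a final group, the earlier members load $j$ by at most $\delta_j/2$, and so do the later ones. ∎

## 3 Algorithm $LS$

Consider a set $S'\subseteq S$ of single-peak BCs and a *threshold* $\delta>0$ such that $\delta_j<2\delta$ for all $j\in S'$. Put
$$g_j=\min\{f_j/\delta,\,1\},\qquad a_j=\sum_t g_j(t),\qquad u_j=a_j+1/n,\qquad U=\sum_{j\in S'}u_j .$$
We perform a local search over packings $p:S'\to\{1,\dots,\lceil4U\rceil\}$ with the potential
$$\Pi(p)=\sum_j u_j\sum_{i\ne j}g_i(p(j)-p(i)).$$
Start from any $p$. While the inner sum is at least 1 for some $j$, move this $j$ to the position that minimizes $\Pi$.

**Lemma 2.** *The search stops in polynomial time. At that point, the load on every BC is less than $\delta$, and the length of $2p$ is at most $54\cdot OPT$.*

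*Proof.* Add up the terms of $\Pi$ that involve $j$ over all positions of $j$. The result is at most $u_j\sum_i a_i+a_j\sum_i u_i\le2u_jU$. So in the best position these terms total at most $u_j/2$, whereas before the move they total at least $u_j$. Each move therefore lowers $\Pi$ by at least $1/(2n)$. Since $\Pi\le nU$ and $U\le nb+1$, the number of moves is polynomial. At the end, every inner sum is less than 1. None of its terms is then truncated, so every load is less than $\delta$.

To bound $U$, fix a cell $t$ of an optimal packing. Among the BCs of $S'$ whose peaks are in cells up to $t$, let $j$ have the rightmost peak. The others are no higher in cell $t$ than at the peak of $j$, so their total height in $t$ is at most $\delta_j<2\delta$. Together with $j$, these BCs contribute at most 3 to the sum of the $g$-values in cell $t$. The same holds for the BCs with peaks to the right of $t$. Thus $\sum_j a_j\le6\cdot OPT$ and $\lceil4U\rceil\le24\cdot OPT+4$. The length of $2p$ is at most $48\cdot OPT+8+2b\le54\cdot OPT$. ∎

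Algorithm $LS$ divides $S$ into the groups $\{j:2^{-l}\le\delta_j<2^{1-l}\}$, $l\ge1$, with thresholds $2^{-l}$. The BCs of slack zero form one more group, whose threshold is the least bar height in the input. The algorithm runs the search on each non-empty group and places the doubled packings side by side.

**Theorem 1.** *For single-peak BCs, algorithm $LS$ runs in polynomial time and builds a feasible packing. Its ratio is at most $54\lceil\log(1/\delta)\rceil$ if no bar is higher than $1-\delta$, and at most $54(\lceil\log C\rceil+1)$ if all heights are multiples of $1/C$.*

*Proof.* A load below the threshold is at most the slack. In the last group this holds because such a load is zero. So each search returns a 1-quiet packing. Apply Lemmas 1(a) and 2, and count the groups. ∎

In particular, $LS$ packs all BCs that are not big into $54\cdot OPT$ cells.

## 4 Algorithm $RG$

It remains to pack big single-peak BCs with arbitrary slacks. Their peaks occupy distinct cells, so there are at most $OPT$ of them.

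A *pattern* is a sequence of $2b$ entries, each either blank or a big BC. Repetitions are allowed. A BC in entry $s$ has its peak in cell $s$. We round the charts so that little information passes across any cut of a pattern.

Let $2^{\nu(x)}$ be the largest power of two dividing $x$, and let
$$P(s)=\{x\in\{1,\dots,2b\}:\ 0<|x-s|\le4\cdot2^{\nu(x)}\}.$$
This set has $O(\log b)$ elements. For $t\ne s$, let $\langle s,t\rangle$ be the element of $P(s)$ closest to $t$ among those lying between $s$ and $t$, with $t$ included. Then
$$|\langle s,t\rangle-s|\ge|t-s|/2. \tag{1}$$
Indeed, if $|t-s|\le4$, then $t\in P(s)$. Otherwise choose $r$ with $2^{r+1}\le|t-s|<2^{r+2}$. The first multiple of $2^r$ on the way from $t$ to $s$ belongs to $P(s)$ and is within $2^r$ of $t$.

If entry $s$ is BC $i$, put $\tilde f_s(t)=f_i(\langle s,t\rangle-s)\ge f_i(t-s)$. For a blank entry, put $\tilde f_s=0$. Let $h$ be the least bar height, and let $[\,\cdot\,]$ denote rounding up to the set $\{0\}\cup\{h(1+1/b)^k:k\ge0\}$. Starting from $\Phi_0=0$ and $\Psi_{2b+1}=0$, define
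$$\Phi_s(t)=[\Phi_{s-1}(t)+\tilde f_s(t)]\quad(t>s),\qquad \Psi_s(t)=[\Psi_{s+1}(t)+\tilde f_s(t)]\quad(t<s). \tag{2}$$
These values exceed the exact sums of the $\tilde f$ by a factor of at most $(1+1/b)^{2b}<8$.

**Definition 4.** A pattern is *admissible* if, whenever entry $s$ is a BC $j$,
$$\Phi_{s-1}(s)+\Psi_{s+1}(s)\le8\delta_j. \tag{3}$$

**Lemma 3.** *The BCs of an admissible pattern can be packed into $O(b)$ cells in polynomial time. Some $\lceil OPT/b\rceil$ admissible patterns together contain all big BCs.*

*Proof.* After repetitions are deleted, an admissible pattern is an 8-quiet packing, and Lemma 1 applies.

For the second statement, cut an optimal packing into windows of $b$ cells. For each window, form a pattern by putting the big BC whose peak is in its $s$th cell into entry $2s$. By (1), if BC $i$ is in entry $2s$, then $\tilde f_{2s}(2t)\le f_i(t-s)$. The optimal packing is 1-quiet, so (3) follows. ∎

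**Lemma 4.** *Let $W$ be a set of big BCs and $\kappa=\lceil\log 2b\rceil+1$. In time $|I|^{O(\log^2b)}$ one can find an admissible pattern that contains at least $1/\kappa$ times the maximum possible number of distinct BCs of $W$.*

*Proof.* If $s'\le s<x$ and $x\in P(s')$, then $x\in P(s)$. Hence $\Phi_s$ is a step function determined by its values on $P(s)$. These values are at most $16b$, so each has polynomially many possibilities. The same holds for $\Psi_s$.

Build a digraph with layers $0,\dots,2b$. Layer $s$ consists of the $|I|^{O(\log b)}$ candidates for the pair $(\Phi_s,\Psi_{s+1})$. An arc from layer $s-1$ to layer $s$, labelled by a possible entry $s$, is present when (2) and (3) hold for that entry. The admissible patterns are exactly the label sequences of paths from the vertex with $\Phi_0=0$ to the vertex with $\Psi_{2b+1}=0$.

Now apply recursive greedy [11]. To connect two vertices in adjacent layers, take a best arc. Otherwise, try every vertex of the middle layer. For each, solve the first half for $W$, and then the second half for the part of $W$ still uncovered. Return the best path found.

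We show by induction that the ratio is at least $1/(k+1)$ on at most $2^k$ arcs. Suppose an optimal path covers $o$ elements, $o_1$ of them in its first half. When its middle vertex is tried, the two calls cover $q_1\ge o_1/k$ and $q_2\ge(o-o_1-q_1)/k$ elements. Therefore $(k+1)(q_1+q_2)\ge o$. The recursion has depth $\lceil\log 2b\rceil$, which gives the running time. ∎

Algorithm $RG$ applies Lemma 4 to the set of unpacked big BCs until this set is empty. It packs the new BCs of each pattern by Lemma 3, and the non-big BCs by $LS$. All pieces are placed side by side.

**Theorem 2.** *For single-peak BCs, algorithm $RG$ constructs an $O(\log^2b)$-approximate solution in time $|I|^{O(\log^2b)}$.*

*Proof.* Let $k=\lceil OPT/b\rceil\le2\cdot OPT/b$. By Lemmas 3 and 4, each step removes at least a $1/(\kappa k)$ fraction of the remaining big BCs. After $\lceil\kappa k\ln b\rceil$ steps, at most $OPT/b$ remain, and each further step removes at least one. So there are $O(k\log^2b)$ steps, and each uses $O(b)$ cells. ∎

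## 5 Tightness of the estimate

A *subcube* of $\{0,1\}^{m_0}$ is obtained by fixing some coordinates. We write it as a word over $\{0,1,*\}$. A set of points *pierces* a family of subcubes if it meets each of them.

**Definition 5.** A family $\mathcal E$ of subcubes is *$(K,\eta,X^*)$-evasive* if the following holds for all $0<X\le X^*$. Given any $k$ points, not necessarily distinct, with non-negative weights satisfying
$$w_1+\dots+w_k+k/2\le KX,$$
some subcube of $\mathcal E$ contains total weight at most $(1-\eta)X$.

We first turn a family of subcubes into bar charts. We then show that it is hard to distinguish evasive families from families pierced by $K$ points.

### 5.1 From subcubes to bar charts

**Lemma 5.** *Let $\mathcal E$ be a non-empty family of subcubes of $\{0,1\}^{m_0}$. Let $K\ge1$ be an integer, $0<\eta\le1$ and $X_0\ge1$. Put*
$$H=\lceil(2/\eta)\ln(4X_0)\rceil,\quad m=Hm_0,\quad D=\lceil32m_0K^2X_0/\eta\rceil,\quad T=D^m(K|\mathcal E|)^H .$$
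*In time polynomial in $T$, one can construct big single-peak BCs with $b\le2T$ such that:*

*(a) if $K$ points pierce $\mathcal E$, then $OPT\le5mT$;*

*(b) if $\mathcal E$ is $(K,\eta,2X_0)$-evasive, then $OPT>X_0T/2$.*

*Proof.* **Construction.** Divide the positions $1,\dots,m$ into $H$ consecutive *blocks* of length $m_0$. Define the short and long radii
$$r_h=D^{m-h}K^{H-\lceil h/m_0\rceil}|\mathcal E|^H,\qquad R_h=Dr_h\qquad(0\le h\le m).$$
Then $r_0=T$. The quotient $r_h/r_{h+1}$ is $DK$ if position $h+1$ starts a block, and $D$ otherwise. In particular, $r_h/K\le R_{h+1}\le r_h$.

There is one BC $(z,g)$ for every *class* $z\in\{1,\dots,D\}^m$ and every $g=(e_1,\dots,e_H)\in\mathcal E^H$. Thus $n\le T$. We read $g$ as a word in $\{0,1,*\}^m$, and we order the classes lexicographically.

Suppose that $z'<z$ and that these classes first differ in position $h$. BC $(z,g)$ *forbids* class $z'$ in the cells at distance less than $r_h$ from its peak. If $g_h=0$, this radius is extended to $R_h$ on the left. If $g_h=1$, it is extended to $R_h$ on the right. Since $R_{h+1}\le r_h$, the classes that a BC forbids in a given cell form an initial segment of the order. This segment shrinks as the cell moves away from the peak.

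If $z$ is the $k$th class, let $\delta(z)=(2n)^{k-D^m-1}$. The peak of $(z,g)$ has height $1-\delta(z)$. In any other cell, its bar has height $2\delta(z')$, where $z'$ is the largest class that it forbids there. The chart ends where it forbids no class. These BCs are big and single-peak, and $b\le2R_1\le2T$.

A packing is feasible if and only if the peaks lie in distinct cells and no peak lies where its class is forbidden. Necessity is clear. For sufficiency, note that each other bar in the cell of a class-$z$ peak then has height at most $2\delta(z)/(2n)$. Also, a cell without a peak holds at most $n$ bars, each of height at most $1/n$.

**Proof of (a).** Let $x^1,\dots,x^K$ pierce $\mathcal E$. For BC $(z,g)$, choose indices $k_j$ with $x^{k_j}\in e_j$, and form the key
$$(k_1,z_1,\dots,z_{m_0},\ k_2,z_{m_0+1},\dots,z_{2m_0},\ \dots,\ k_H,\dots,z_m).$$
Sort the BCs lexicographically by their keys, with the following convention. Each $k_j$ runs upwards. For $h$ in block $j$, the digit $z_h$ runs upwards if the corresponding bit of $x^{k_j}$ is 1, and downwards if it is 0.

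Place the peaks from left to right in this order. The distance between consecutive peaks is:

- 1 if their keys are equal;
- $r_h$ if their keys first differ at $z_h$;
- $R_{(j-1)m_0+1}$ if their keys first differ at $k_j$.

Between any two BCs with different keys, there is a consecutive pair whose keys first differ at the same entry.

Consider $(z,g)$ and a BC of class $z'<z$, where the classes first differ in position $h$ of block $j$. If their keys first differ at some $k_{j'}$ with $j'\le j$, the peaks are at least $R_h$ apart. Otherwise the keys first differ at $z_h$, and the peaks are at least $r_h$ apart. In this case the peak of class $z'$ lies to the right of $(z,g)$ if $g_h=0$, and to the left if $g_h=1$. So the packing is feasible.

At most $K^jD^h$ consecutive pairs first differ at $z_h$, and at most $K^jD^{(j-1)m_0}$ first differ at $k_j$. Hence each of the $m+H$ entries accounts for total distance at most $T$. The length is at most $(m+H)T+n+2T\le5mT$.

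**Proof of (b).** Suppose that a feasible packing occupies at most $X_0T/2$ consecutive cells. List the BCs in the order of their peaks. A *run of depth $h$* is a maximal segment of this list in which all classes have the same first $h$ digits. Its *children* are the runs of depth $h+1$ inside it, and the *digit* of a child is its value of $z_{h+1}$.

Let $\operatorname{sp}(V)$ be the distance between the first and last peaks of a run $V$ of depth $h$. Give $V$ the weight
$$w(V)=\operatorname{sp}(V)/r_h+1/2 .$$
Consecutive children have different digits, so they are at least $r_{h+1}$ apart. Since $r_{h+1}\le r_h/2$, we get
$$\sum_{V'\text{ child of }V}\bigl(w(V')+\tfrac12\bigr)\le\frac{\operatorname{sp}(V)}{r_{h+1}}+1\le\frac{r_h}{r_{h+1}}\,w(V). \tag{4}$$

Call a child *mixed* if it contains both a BC with $g_{h+1}=0$ and a BC with $g_{h+1}=1$. Cover the peaks of $V$ by at most $\operatorname{sp}(V)/R_{h+1}+1$ consecutive windows of $R_{h+1}$ cells. Each boundary between windows is crossed by at most one child. A mixed child inside one window has the smallest digit that $V$ has in this window, because a smaller digit is forbidden on both of its sides. So the number of different digits of mixed children of $V$ is at most
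$$2\bigl(\operatorname{sp}(V)/R_{h+1}+1\bigr)\le4Kw(V). \tag{5}$$

Put $X_j=(1-\eta/2)^jX_0$. For $j=0,\dots,H$, we choose the first $jm_0$ digits of a class, subcubes $e_1,\dots,e_j$, and a family $\mathcal V_j$ of runs of depth $jm_0$. We maintain two properties:

- every BC that agrees with the choices made so far lies in a run of $\mathcal V_j$;
- the total weight of $\mathcal V_j$ is at most $X_j$.

The family $\mathcal V_0$ consists of the whole list, whose weight is at most $X_0/2+1/2\le X_0$.

Given $\mathcal V_j$, make $m_0$ steps of the following kind. As long as the current family has weight at most $2KX_0$, inequality (5) shows that its mixed children use at most $8K^2X_0\le\eta D/(4m_0)$ digits. Among the other digits, choose the one whose children have the least total value of $w+1/2$. Replace the family by these children. By (4), after $l$ steps, $1\le l\le m_0$, we have
$$\sum_V\bigl(w(V)+\tfrac12\bigr)\le KX_j\Bigl(1-\frac{\eta}{4m_0}\Bigr)^{-l}\le K(1+\eta/2)X_j . \tag{6}$$
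In particular, the bound $2KX_0$ is preserved.

Take a run $V$ of the resulting family. For each position $h$ of block $j+1$, the run of depth $h$ containing $V$ is not mixed. So there is a bit $x_h$ such that $g_h\in\{x_h,*\}$ for all BCs of $V$. These bits form a point $x(V)\in\{0,1\}^{m_0}$, which lies in the $(j+1)$th subcube of every BC of $V$.

Give $x(V)$ the weight $w(V)$. By (6) and evasiveness, some $e_{j+1}\in\mathcal E$ contains weight at most $(1-\eta)(1+\eta/2)X_j\le X_{j+1}$. The runs with $x(V)\in e_{j+1}$ form $\mathcal V_{j+1}$, and both properties hold.

After $H$ blocks, the choices specify a BC. It lies in a run of $\mathcal V_H$, and every run has weight at least $1/2$. But $X_H\le1/4$, a contradiction. ∎

### 5.2 Hard families of subcubes

In Lemma 5, $\log b$ is roughly $m_0/\eta$, and the gap is roughly $\eta X_0/m_0$. To reach the exponent 2, we need $X_0\approx\eta^{-3}$, while $m_0$ must be only a small power of $1/\eta$. We achieve this with a $d$-fold product, which raises $1/\eta$ to the power $d$ and only multiplies the dimension by $d$.

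We use two known results.

**Label Cover** [14, 15]. There is a constant $\alpha_0>0$ with the following property. Given $t\ge1$ and a 3-CNF formula of size $N$, one can build in time $N^{O(t)}$ a $15^t$-regular bipartite graph with sides $U^+,U^-$. Each edge $e$ has a map $\pi_{e,v}:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$ for each of its ends $v$, where $\ell=7^t$. Labels $a_u,a_v$ *satisfy* $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$, and every edge has a satisfying pair. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than an $s=2^{-\alpha_0t}$ fraction of them.

This is the $t$-fold repetition of the clause–variable game for 3SAT-5. To equalize the sides, take three copies of each clause and five of each variable, and duplicate labels.

**Bonami's inequality** [16, Section 9.1]. A multilinear polynomial $Z$ of degree at most $d$ in independent uniform signs satisfies $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$.

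**Lemma 6.** *There are absolute constants $\alpha,\beta>0$ such that the following holds for every fixed integer $d\ge1$, with $c_d=2^{-16}72^{-d}$. From a 3-CNF formula of sufficiently large size $N$, one can compute in quasi-polynomial time a family $\mathcal E$ of subcubes of $\{0,1\}^{m_0}$, an integer $K$ and a number $\eta$, where*
$$m_0,\ \log K,\ \log|\mathcal E|\le(\log N)^\beta,\qquad 1/\eta=\Theta\bigl((\log N)^{\alpha d}\bigr).$$
*If the formula is satisfiable, then $K$ points pierce $\mathcal E$. Otherwise $\mathcal E$ is $(K,\eta,c_d\eta^{-3})$-evasive.*

*Proof.* Take $t=\lceil\log\log N\rceil$, $\alpha=\alpha_0/8$ and $\eta=2^{-\lfloor\alpha td\rfloor}$. For large $N$, we have $t\ge d$ and $\eta\le1/32$.

**Step 1: a set system.** Choose a prime $q$ with $2^{d+3}\ell^2\le q\le2^{d+4}\ell^2$, and regard the labels as distinct elements of $\mathbb F_q$. A *token* is a triple $(v,a,y)$ of a vertex, a label and an element $y\in\mathbb F_q$. Replication of sets is used for a similar purpose in [17].

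A *scene* $c=(e,\varphi^+,\varphi^-)$ consists of an edge and two affine maps $\mathbb F_q\to\mathbb F_q$, constant maps included. A token $(v,a,y)$ with $v\in U^\pm$ is *visible* in $c$ if $v\in e$ and $y=\varphi^\pm(a)$. It then has *sign* $\pm1$ and *value* $\pi_{e,v}(a)$.

Each scene has $2\ell$ visible tokens. Put $K_0=2|U^+|q$. In a uniformly random scene, a given token is visible with probability $2/K_0$. By pairwise independence, two distinct tokens are both visible with probability at most $2/(K_0q)$.

Fix a 4-wise independent family of $\ell^{O(1)}$ maps $\chi:\{1,\dots,\ell\}\to\{\pm1\}$ with uniform marginals. For example, take one bit of a polynomial of degree at most 3 over a field of size $2^{\lceil\log\ell\rceil}$. A *test* is a pair $\tau=(c,\chi)$. A token *serves* $\tau$ if it is visible in $c$ and $\chi$ maps its value to its sign.

Of two visible tokens with equal values and opposite signs, one serves the test. Hence every test is served by some token. Moreover, if the labelling $(a_v)$ satisfies all edges, then the $K_0$ tokens $(v,a_v,y)$ together serve all tests.

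**Step 2: subcubes.** Call two tests *adjacent* if some token serves both. Each test is adjacent to itself. Adjacent tests have edges with a common end, so a test has at most $\Delta=2^{O(t)}$ neighbours. We encode this relation with few coordinates, in the spirit of [18].

Colour the tests greedily with $\Delta^2+1$ colours so that distinct tests with a common neighbour get different colours. Number the tests in binary. For every colour, binary place and bit, let $A$ be the set of tests that have this colour and this bit in this place. These sets $A$ are the coordinates of a cube of dimension $m_1=2^{O(t)}\log N$.

The subcube $Q(\tau)$ fixes coordinate $A$ to 1 if $\tau\in A$. It fixes the coordinate to 0 if $\tau$ has no neighbour in $A$, and leaves it free otherwise. Two properties follow.

1. For any token, the subcubes of the tests it serves have a common point. Indeed, set coordinate $A$ to 1 exactly when the token serves a test of $A$.
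2. Non-adjacent tests $\tau,\tau'$ have disjoint subcubes. Indeed, $\tau'$ has at most one neighbour with the colour of $\tau$, so some $A$ contains $\tau$ and no neighbour of $\tau'$.

Let $\mathcal E$ consist of all products $Q(\tau_1)\times\dots\times Q(\tau_d)$, and put $m_0=dm_1$ and $K=K_0^d$. The size bounds hold for large $N$, with $\beta$ independent of $d$. If the formula is satisfiable, property 1 gives $K$ piercing points. From now on, assume that it is unsatisfiable.

**Step 3: decoding points.** Call $x\in\{0,1\}^{m_1}$ *regular* if a single token serves all tests $\tau$ with $x\in Q(\tau)$. Fix such a token, and let $x$ inherit its visibility, sign and value in each scene. An irregular point $x$ is *visible* in $c$ if $x\in Q(c,\chi)$ for some $\chi$.

Let $x$ be irregular. By property 2, the tests whose subcubes contain $x$ are pairwise adjacent. Fix one of them, $\tau_0$. For each token $\omega$ serving $\tau_0$, fix one of them, $\tau_\omega$, that $\omega$ does not serve. Every test whose subcube contains $x$ is served by some such $\omega$, and also by a token $\omega'\ne\omega$ serving $\tau_\omega$. There are at most $(2\ell)^2$ pairs $(\omega,\omega')$. So $x$ is visible with probability at most
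$$8\ell^2/(K_0q)\le2^{-d}/K_0 .$$

A point of $\{0,1\}^{m_0}$ has $d$ components. It is *regular* if all of them are regular. It is *visible* in $c=(c_1,\dots,c_d)$ if its $i$th component is visible in $c_i$ for every $i$. For uniformly random $c$, a regular point is visible with probability $2^d/K$, and an irregular point with probability at most $1/(2K)$.

**Step 4: a counterexample has small variance.** Suppose that $k$ weighted points violate Definition 5 for some $X\le c_d\eta^{-3}$. Thus every subcube of $\mathcal E$ contains weight more than $(1-\eta)X$. Let $W$ be the total weight of the irregular points.

For a given $c$, let $J$ be the weight of the visible irregular points. Let $M$ and $k_c$ be the weight and the number of the visible regular points. For $B\subseteq\{1,\dots,d\}$ and $\lambda\in\{1,\dots,\ell\}^B$, put
$$F_B(\lambda)=\sum_x w(x)\prod_{i\in B}\operatorname{sign}_i(x),$$
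where $x$ ranges over the visible regular points whose values on $B$ are $\lambda$.

For a visible regular point $x$, the indicator of membership in $\prod_iQ(c_i,\chi_i)$ is at most
$$\prod_{i=1}^d\frac{1+\operatorname{sign}_i(x)\,\chi_i(\operatorname{value}_i(x))}{2}.$$
Expanding this product, we obtain for all $\chi_1,\dots,\chi_d$
$$(1-\eta)X<J+2^{-d}(M+Z),\qquad Z=\sum_{B\ne\emptyset}\sum_\lambda F_B(\lambda)\prod_{i\in B}\chi_i(\lambda_i). \tag{7}$$

Keep $c$ fixed, and choose the $\chi_i$ independently at random. The first four moments of $Z$ are the same as for fully independent signs. Hence $\mathbb EZ=0$ and
$$\sigma^2:=\mathbb EZ^2=\sum_{B\ne\emptyset}\|F_B\|^2,$$
where the norm is Euclidean. Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. With Bonami's inequality, this yields $\mathbb E|Z|\ge3^{-d}\sigma$. So $Z\le-3^{-d}\sigma/2$ for some choice of the $\chi_i$.

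Use this choice in (7), and average over $c$. By Step 3, $\mathbb EJ\le W/(2K)$ and $2^{-d}\,\mathbb EM\le X-k/(2K)-W/K$. Therefore
$$\frac{k}{2K}+\frac{W}{2K}+\frac{\mathbb E\sigma}{2\cdot6^d}\le\eta X .$$
By Markov's inequality, with probability at least $5/8$ all of the following hold:
$$J\le X/4,\qquad k_c\le2^{d+4}\eta X,\qquad\sigma\le16\cdot6^d\eta X. \tag{8}$$
Since $M+J>(1-\eta)X$, they also imply $M\ge X/2$.

**Step 5: opposite signs rarely cancel.** Let $C_B$ be the sum of $w(x)w(x')$ over ordered pairs of visible regular points with equal values on $B$, including the pairs $x=x'$. For $i\in B$, let $C_{B,i}$ be the part of this sum in which the $i$th signs are opposite. A pair contributes negatively to $\|F_B\|^2$ only if its signs differ somewhere on $B$. Hence
$$\|F_B\|^2\ge C_B-2\sum_{i\in B}C_{B,i}. \tag{9}$$
With the convention $0/0=0$, we claim that
$$\mathbb E\bigl[C_{B,i}/C_{B\setminus\{i\}}\bigr]\le2\sqrt s. \tag{10}$$

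To prove this, fix all scenes except $c_i$. Let $\lambda$ range over the value tuples on $B\setminus\{i\}$. For a vertex $v$ and an affine map $\varphi$, let $w_{v,\varphi}(a,\lambda)$ be the total weight of the regular points such that:

- the $i$th token is $(v,a,\varphi(a))$;
- all other components are visible;
- the values on $B\setminus\{i\}$ are $\lambda$.

Put $\mu_{v,\varphi}(\lambda)=\sum_aw_{v,\varphi}(a,\lambda)$. Write $a\sim a'$ when the labels $a,a'$ satisfy the edge $uv$. For $c_i=(uv,\varphi^+,\varphi^-)$, non-negativity gives
$$C_{B\setminus\{i\}}=\|\mu_{u,\varphi^+}+\mu_{v,\varphi^-}\|^2\ge2\|\mu_{u,\varphi^+}\|\,\|\mu_{v,\varphi^-}\|,$$
while
$$C_{B,i}=2\sum_\lambda\sum_{a\sim a'}w_{u,\varphi^+}(a,\lambda)\,w_{v,\varphi^-}(a',\lambda).$$

Define $y_v(a,\lambda)=\mathbb E_\varphi\bigl[w_{v,\varphi}(a,\lambda)/\|\mu_{v,\varphi}\|\bigr]$ and $y_v(\lambda)=\sum_ay_v(a,\lambda)$. By convexity, $\sum_\lambda y_v(\lambda)^2\le1$. Suppose that each vertex $v$ independently draws label $a$ with probability $y_v(a,\lambda)/y_v(\lambda)$, or an arbitrary label if $y_v(\lambda)=0$. Let $\theta_{uv}(\lambda)$ be the probability that $uv$ is then satisfied. Since $\varphi^+$ and $\varphi^-$ are independent, the expectation of the quotient in (10) over $c_i$ is at most
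$$\rho=\mathbb E_{uv}\sum_\lambda y_u(\lambda)\,y_v(\lambda)\,\theta_{uv}(\lambda).$$

We bound $\rho$ by correlated sampling, as in [19]. Draw a common infinite sequence of independent uniform pairs $(\lambda,\xi)$, with $\xi\in[0,1]$. Vertex $v$ stops at the first pair with $\xi<y_v(\lambda)^2$ and draws its label for this $\lambda$. If $y_v=0$, it takes any label.

The probability that $u$ and $v$ stop at the same pair, and that this pair has a given $\lambda$, is at least $\min\{y_u(\lambda),y_v(\lambda)\}^2/2$. No labelling satisfies more than an $s$ fraction of the edges, so
$$\mathbb E_{uv}\sum_\lambda\min\{y_u(\lambda),y_v(\lambda)\}^2\,\theta_{uv}(\lambda)\le2s .$$
Also $\sum_\lambda\max\{y_u(\lambda),y_v(\lambda)\}^2\le2$. The Cauchy–Schwarz inequality now gives $\rho\le\sqrt{2s}\cdot\sqrt2$, which proves (10).

**Step 6: the variance is large.** Let $\gamma=1/(d^22^{d+4}\sqrt s)$. For large $N$, we have $\gamma\ge2^{2\alpha t}$, so $\gamma^d\ge\eta^{-2}$. There are $d2^{d-1}$ pairs $(B,i)$ with $i\in B$. By (10) and Markov's inequality, with probability at least $3/4$ they all satisfy
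$$C_{B,i}\le C_{B\setminus\{i\}}/(4d\gamma). \tag{11}$$
Fix $c$ for which both (8) and (11) hold.

By Cauchy–Schwarz, $C_B\ge M^2/k_c$ for every $B$, and $C_\emptyset=M^2$. Choose $B$ to maximize $\gamma^{|B|}C_B$. Since $k_c\le2^{d+4}c_d\eta^{-2}<\gamma^d$, the full set gives a larger value than the empty set, so $B\ne\emptyset$. Maximality gives $C_{B\setminus\{i\}}\le\gamma C_B$ for all $i\in B$. By (9) and (11), $\|F_B\|^2\ge C_B/2$. Together with (8), this yields
$$2^8\,36^d\eta^2X^2\ge\sigma^2\ge\frac{M^2}{2k_c}\ge\frac{X}{2^{d+7}\eta}.$$
Thus $X\ge2c_d\eta^{-3}$, a contradiction. ∎

### 5.3 The lower bound

**Theorem 3.** *Let $\varepsilon>0$. Unless* NP $\subseteq$ QP, *no quasi-polynomial-time algorithm approximates the BCPP within $O(\log^{2-\varepsilon}b)$, even if all BCs are big and single-peak.*

*Proof.* We may assume that $\varepsilon<1$. Fix $d$ with $\alpha d\varepsilon>5\beta+3$. Given a formula of size $N$, apply Lemma 6, and then Lemma 5 with $X_0=c_d\eta^{-3}/2$.

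Write $L=\log N$. Then $H=O(\eta^{-1}\log L)$ and $\log D=O(L^\beta)$. For large $N$, it follows that
$$\log b\le\log 2T\le\eta^{-1}L^{2\beta+1}.$$
So the instance is built in time quasi-polynomial in $N$. The bounds on $OPT$ in the two cases of Lemma 5 differ by the factor
$$\frac{X_0}{10m}\ge\eta^{-2}L^{-\beta-1}.$$
On the other hand, $\log^{2-\varepsilon}b\le\eta^{\varepsilon-2}L^{4\beta+2}$. The quotient of these two bounds is $\eta^{-\varepsilon}L^{-5\beta-3}$, which tends to infinity. An algorithm with the stated ratio would therefore decide satisfiability in quasi-polynomial time. ∎

## 6 Charts with two peaks

For arbitrary BCs, the ratio $O(b)$ is easy to obtain. Replace each BC by an item whose size is its greatest height. These sizes sum to at most $OPT$, so Next Fit uses at most $2\cdot OPT+1$ bins. Give each bin $b$ cells. With two peaks, this is already almost the best possible.

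**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate the BCPP within $O(b^{1-\varepsilon})$, even if all BCs are big and have at most two peaks.*

*Proof.* Let $G$ be a graph on the vertices $1,\dots,n$, where $n\ge2$. Put $\delta_j=(2n)^{j-n-1}$ for $0\le j\le n$. BC $j$ has $b=4n-1$ bars and is symmetric about its centre. Its bars at distance $x$ from the centre have height
$$\begin{cases}2\delta_{j-1},&x<2n-j;\\ 1-\delta_j,&x=2n-j;\\ 2\delta_i,&x=2n-i,\ \ 1\le i<j,\ \ ij\text{ is an edge};\\ 2\delta_{i-1},&x=2n-i,\ \ 1\le i<j,\ \ ij\text{ is not an edge}.\end{cases}$$
The heights are constant between the two big bars and do not increase outwards from them. So the BC has two peaks.

Let $i<j$. Every bar of BC $j$ at distance less than $2n-i$ from its centre is higher than $\delta_i$. If the centres of $i$ and $j$ are at a positive distance less than $2(2n-i)$, a big bar of $i$ meets such a bar, and the packing is infeasible. Hence any two centres either coincide or are at least $2n$ apart. They cannot coincide if $ij$ is an edge. So a feasible packing of length $\Lambda$ yields a colouring of $G$ with at most $\Lambda/(2n)$ colours.

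Conversely, the BCs of an independent set can share a centre. In the cell of a big bar of $i$, the other bars total at most $2n\delta_{i-1}=\delta_i$. In any other cell, the total is at most $2n\delta_{n-1}<1$. Thus $OPT\le4n\chi(G)$, where $\chi(G)$ is the chromatic number.

An $O(b^{1-\varepsilon})$-approximate packing therefore gives an $O(n^{1-\varepsilon})$-approximate colouring. Approximating $\chi(G)$ within $n^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$ [20]. ∎

## 7 Conclusion

Assuming NP $\not\subseteq$ QP, we have determined the approximability of long bar charts in quasi-polynomial time, up to an arbitrarily small change in the exponent. The threshold is $\log^2b$ for one peak and $b$ for two or more peaks. Restricting to big charts changes neither threshold. For single-peak charts whose heights stay a fixed distance below 1, a constant ratio is achievable in polynomial time.

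Two questions remain open. Algorithm $RG$ is not polynomial, and we do not know a polynomial algorithm with ratio polylogarithmic in $b$ for all single-peak charts. Also, the proof of Theorem 3 uses both slopes of a chart, so it does not rule out a constant ratio for non-increasing charts.

## References

1. Erzin, A., et al.: Optimal investment in the development of oil and gas field. MOTOR 2020, CCIS 1275, 336–349 (2020)
2. Erzin, A., Melidi, G., Nazarenko, S., Plotnikov, R.: Two-bar charts packing problem. arXiv:2005.14195 (2020)
3. Erzin, A., Nazarenko, S., Melidi, G., Plotnikov, R.: A 3/2-approximation for big two-bar charts packing. arXiv:2006.10361 (2020)
4. Erzin, A., Shenmaier, V.: An improved approximation for packing big two-bar charts. arXiv:2101.00470 (2021)
5. Erzin, A., Kononov, A., Melidi, G., Nazarenko, S.: A 4/3 OPT + 2/3 approximation for big two-bar charts packing problem. J. Math. Sci. (2023)
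6. Barkel, M., Delorme, M.: Arcflow formulations and constraint generation frameworks for the two bar charts packing problem. INFORMS J. Comput. 35 (2023)
7. Jansen, K., Rau, M.: Closing the gap for single resource constraint scheduling. arXiv:2107.01613 (2021)
8. Bansal, N., Caprara, A., Sviridenko, M.: A new approximation method for set covering problems, with applications to multidimensional bin packing. SIAM J. Comput. 39 (2010)
9. Sandeep, S.: Almost optimal inapproximability of multidimensional packing problems. FOCS (2021)
10. Abrahamsen, M., Conradi, J., Khan, A., Stade, J., Wong, S., Yan, S., Zhang, H.: Stacking stars: minimum-area packing with and without rotation. arXiv:2611.07100 (2026)
11. Chekuri, C., Pál, M.: A recursive greedy algorithm for walks in directed graphs. FOCS (2005)
12. Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. STOC (2003)
13. Halldórsson, M.M., Wattenhofer, R.: Wireless communication is in APX. ICALP (2009)
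14. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45 (1998)
15. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27 (1998)
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
17. Kumar, V.S.A., Arya, S., Ramesh, H.: Hardness of set cover with intersection 1. ICALP (2000)
18. Alon, N.: Covering graphs by the minimum number of equivalence relations. Combinatorica 6 (1986)
19. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. STOC (2014)
20. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. 3 (2007)
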